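# Entry Can Restore Complexity: Sharp Bounds on Competitive Model Selection with Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Iyer and Ke find that two firms targeting consumers with noisy data choose simpler algorithms than a monopolist. We ask whether more competition brings more simplicity, by allowing $n$ firms in their one-predictor Lasso model. We assume smooth, strongly log-concave noise, resolve indifference in favor of the empty model, and let the signal strength $\delta$ tend to zero. If $2\le n\ll\delta^{-2}$, then in every pairwise stable equilibrium all firms but at most one drop the predictor with probability tending to one. Once $n$ exceeds a constant multiple of $\delta^{-2}$, the equilibrium is unique and this probability falls to $\min\{|1-2\theta|,|1-2\phi|\}$, where $\theta$ is a firm's reach and $\phi$ is a segment's size. In between, we bound the industry's average drop probability across all equilibria. The lower bound is attained. The upper bound weakly decreases in $n\delta^2$ and is attained outside a countable set of its values.

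**Keywords:** *algorithmic competition, model selection, market structure, targeting, specialization*

## 1 Introduction

Firms that use algorithms to target consumers must decide how far to trust their data. A flexible model picks up real differences between consumers along with noise, while a regularized model discards some of each. Iyer and Ke (2024) show that this choice depends on market structure. In their model a monopolist runs ordinary least squares (OLS), but with sufficiently noisy data at least one of two competitors adopts a positive Lasso penalty. They suggest that flexible algorithms are most valuable to firms with monopoly power.

Their result compares one firm with two and gives the sign of the penalty. It leaves open how much simpler the algorithms become, and whether a third or a hundredth firm pushes further in the same direction. We answer both questions in their noisy-data regime, under a regularity condition on the noise. We measure simplicity by the probability that a firm's Lasso drops the predictor.

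Let $\theta$ be the share of consumers a firm can reach, let $\phi$ be the size of one of the two segments, and put

$$D=\min\{|1-2\theta|,\ |1-2\phi|\}.$$

Suppose that a firm which gains nothing from the predictor leaves it out. As the signal strength $\delta$ tends to zero, we obtain the following.

| Number of firms | Equilibria covered | Limiting drop probability |
|---|---|---|
| $n=1$ | the monopoly optimum | $0$ |
| $2\le n\ll\delta^{-2}$ | all pairwise stable ones | $1$, for all firms but at most one |
| $n\asymp\delta^{-2}$ | all | industry average between $D$ and an explicit $\overline D$ |
| $n\gg\delta^{-2}$ | the unique one | $D$ |

The bound $\overline D$ falls from $1$ to $D$ as $n\delta^2$ grows. Thus the comparison between monopoly and duopoly cannot be extended to a monotone relation between competition and simplicity. If $\theta=\phi=0.45$, for example, a monopolist always uses the predictor, stable duopolists never do, and firms in a fragmented market use it about 90% of the time. This pattern holds for every prior in the model.

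The reason is that a firm competes with everyone except itself. When the industry covers the two segments about evenly, a firm that leans toward one segment faces rivals who lean toward the other. That makes it lean further, and a firm that leans heavily has little use for data. This feedback is of order $1/n$, while the value of the data is of order $\delta^2$. With few firms the feedback dominates and they divide the market. Entry weakens the feedback and brings the data back into use.

## 2 Related Research

The closest work is Iyer and Ke (2024), whose model and monopoly benchmark we adopt. We refer to the February 2023 version of their paper. Its Proposition 2 concerns the sign of the penalty in a duopoly, and its comparative statics are numerical and concern the symmetric equilibrium. We find the limiting size of that equilibrium's penalty, show that it is unstable when noise is high, and treat asymmetric equilibria with any number of firms. The use of a very small sample to represent overfitting goes back to Eliaz and Spiegler (2019).

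A second stream studies model choice under other forms of competition. Feng et al. (2022) find that prediction contests favor variance over bias. In Dasaratha et al. (2025), sellers of models omit covariates to differentiate themselves. Spiegler and Waizmann (2026) let cross-validation select each player's model, and exhibit asymmetric equilibria in a Cournot duopoly. Our question is how the extent of regularization varies with the number of rivals in the targeting game.

Finally, it is well known that strong strategic substitutability can destabilize symmetric play and produce specialization (Duffy and Hopkins 2005; Amir et al. 2010; Bramoullé et al. 2014; Hefti 2017). We use that idea, and our limiting equilibrium condition resembles the mean-field equation of Brock and Durlauf (2001). Our contribution is to link specialization to variable selection, and to derive the resulting threshold and sharp bounds.

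## 3 Model Setup

A unit mass of consumers has a characteristic $x\in\{0,1\}$, and a share $\phi\in(0,1)$ has $x=1$. Each of $n$ firms can target a mass $\theta\in(0,1)$. A consumer buys from a uniformly chosen firm among those that target her, if any. A sale earns firm $j$

$$\pi_j(x)=\alpha_j+\delta\beta_jx .$$

The intercept $\alpha_j$ has distribution $A$ on $[\underline\alpha,\overline\alpha]$ with mean $\mu$. The slope $\beta_j$ has a symmetric density on $[-\overline\beta,\overline\beta]$ with variance $\tau^2$. Firm $j$'s data are $y_j^x=\pi_j(x)+\varepsilon_j^x$ for $x=0,1$, where the errors have density $g$. All intercepts, slopes and errors are independent.

**Assumption 1.** *The density $g$ is symmetric, infinitely differentiable on $\mathbb R$, and positive exactly on $(-\bar\varepsilon,\bar\varepsilon)$. It is strongly log-concave: on that interval, $(-\log g)''$ is bounded below by a positive constant.*

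An example is $g(e)\propto\exp(-1/(\bar\varepsilon^2-e^2))$. Let $f$ and $F$ be the density and distribution function of $\varepsilon^1-\varepsilon^0$. A convolution of strongly log-concave densities is strongly log-concave (Saumard and Wellner 2014), so $f$ has the same properties on $(-2\bar\varepsilon,2\bar\varepsilon)$.

**Assumption 2.** $\underline\alpha>\bar\varepsilon+\delta\overline\beta$.

Each firm first chooses a penalty $\lambda_j\ge0$, privately and possibly at random. Its analyst then minimizes $\sum_x(y_j^x-a-bx)^2+\lambda_j|b|$. Omitting $j$, and writing $z=y^1-y^0$ and $\bar y=(y^0+y^1)/2$, the fitted slope and profits are

$$\hat\beta=\operatorname{sgn}(z)\max\{|z|-\lambda,0\},\qquad \hat\pi(1)=\bar y+\hat\beta/2,\qquad\hat\pi(0)=\bar y-\hat\beta/2 .$$

Finally, the firm divides its reach between the segments to maximize estimated profit, given its rivals' equilibrium behavior. It breaks ties independently of the data and draws consumers at random within a segment. By Assumption 2 both fitted profits are positive, so all reach is used. In equilibrium, each penalty maximizes the firm's true expected profit.

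We may restrict $\lambda$ to $[0,\delta\overline\beta+2\bar\varepsilon]$. The largest value always gives $\hat\beta=0$, and we call it the *empty model*. Our measures of simplicity are

$$d_j=\Pr(\hat\beta_j=0),\qquad \bar d=\frac1n\sum_jd_j .$$

Three features of the setup deserve comment. First, $n=2$ gives the game of Iyer and Ke, and small $\delta$ is their high-noise regime. Dividing all profits by $\delta$ fixes the prior on the slope, while the noise and the intercept grow in proportion. Whenever $\delta\to0$, we hold $\theta$, $\phi$ and the three distributions fixed.

Second, we assume that a firm uses the empty model whenever that model is optimal. A firm that targets the same segment whatever its data show can be indifferent among many penalties, even including zero, so some convention is needed. Ours matters only in part (i) of Proposition 2 and its consequences.

Third, a firm affects its rivals through a single number. Say that it *favors* a segment if it puts as much of its reach there as possible. Switching the favored segment moves a mass $m=\min\{\theta,1-\theta,\phi,1-\phi\}$. Let $p_j$ be the probability that firm $j$ favors segment 1, and call $s_j=1-2p_j$ its *tilt*. A firm with tilt $s$ reaches a given consumer in segment 1 or 0 with probability

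$$q^1(s)=\theta-\frac{m(s-s^\circ)}{2\phi},\qquad q^0(s)=\theta+\frac{m(s-s^\circ)}{2(1-\phi)} .$$

Here $s^\circ=1-2p^\circ$ is the tilt that covers all consumers equally, with $p^\circ=(\theta\phi-\max\{0,\theta+\phi-1\})/m$. This equals $\max\{\theta,\phi\}$ if $\theta+\phi\le1$, and $\max\{1-\theta,1-\phi\}$ otherwise. Hence $|s^\circ|=D<1$.

A firm's *reaction function* gives its optimal tilt as a function of its rivals' tilts. We call an equilibrium *pairwise stable*, or simply *stable*, if these functions are locally single-valued and differentiable and

$$\frac{\partial s_i}{\partial s_j}\cdot\frac{\partial s_j}{\partial s_i}<1\quad\text{for all }i\ne j .$$

This is the usual Cournot stability condition, applied to each pair of firms.

## 4 Monopoly Benchmark

The benchmark is Proposition 1 of Iyer and Ke. We need it in a strict form.

**Proposition 1.** *A penalty is optimal for a monopolist if and only if it drops the predictor with probability zero.*

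*Proof.* By symmetry $\mathrm E[\beta\mathbf 1\{|z|\le\lambda\}]=0$, so profit is a constant plus $m\delta\,\mathrm E[\beta\mathbf 1\{z>\lambda\}]$. Its derivative in $\lambda$ is

$$-\frac{m\delta}2\,\mathrm E\Big[|\beta|\big(f(\lambda-\delta|\beta|)-f(\lambda+\delta|\beta|)\big)\Big].$$

The density $f$ is even and strictly decreasing on $[0,2\bar\varepsilon]$. The derivative is therefore nonpositive, and it is negative at every $\lambda>0$ where $z$ has positive density. ∎

## 5 Competitive Targeting

We solve the game backward.

### 5.1 Targeting Decision

Fix a firm. Let $X^x$ be the number of its rivals that reach a given consumer of type $x$. If the firm targets her, it makes the sale with probability

$$w^x=\mathrm E\frac1{1+X^x}=\int_0^1\prod_i\big(1-\zeta q^x(s_i)\big)\,d\zeta, \tag{1}$$

where the product is over rivals. Define $r=w^0/w^1-1>-1$, which is positive when segment 1 is the more crowded one. Also let

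$$R(s)=\frac{q^1(s)}{q^0(s)}-1,\qquad\gamma=-R'(s^\circ)=\frac m{2\theta\phi(1-\phi)} .$$

The function $R$ is strictly decreasing and vanishes at $s^\circ$.

**Lemma 1.** *(a) The quantity $r$ is a smooth symmetric function of the rivals' tilts, with $\partial r/\partial s_i<0$. It is zero when all of them equal $s^\circ$.*

*(b) If $n\to\infty$ and the rivals' mean tilt tends to $s$, then $r\to R(s)\in[-1,\infty]$. If also $|s|<1$, then $n\,\partial r/\partial s_i\to R'(s)$ uniformly in $i$.*

*Proof.* Part (a) follows from (1), since raising $s_i$ raises $q^0$ and lowers $q^1$.

For (b), fix a segment and write $q_i=q^x(s_i)$ and $Q=\sum_iq_i$. Let $Q_i=Q-q_i$, and let $X_i$ count the rivals other than $i$ that reach the consumer. Then

$$-\frac{\partial w^x}{\partial q_i}=\mathrm E\frac1{(1+X_i)(2+X_i)}=\int_0^1\zeta\prod_{l\ne i}(1-\zeta q_l)\,d\zeta .$$

Jensen's inequality and the bound $1-\zeta q\le e^{-\zeta q}$ give

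$$\frac1{1+Q}\le w^x\le\frac1Q,\qquad\frac1{(1+Q_i)(2+Q_i)}\le-\frac{\partial w^x}{\partial q_i}\le\frac1{Q_i^2}.$$

Now $Q/n\to q^x(s)$, and $q^0(s)$ and $q^1(s)$ are not both zero. This gives $r\to R(s)$. If $|s|<1$ both are positive, so $n\,\partial\log w^x/\partial q_i\to-1/q^x(s)$. The chain rule gives the last claim. ∎

The firm favors segment 1 when $w^1\hat\pi(1)>w^0\hat\pi(0)$, that is, when $(1+r/2)\hat\beta>r\bar y$. Since $\bar y>0$, for $r\neq0$ this condition is

$$z>\operatorname{sgn}(r)\lambda+\frac{r\bar y}{1+r/2}. \tag{2}$$

So the firm favors the more crowded segment only if the predictor is retained and points toward that segment. Since $z$ is symmetric, that event has probability $(1-d)/2$. Hence

$$\operatorname{sgn}(r)\,s\ge d\qquad(r\ne0). \tag{3}$$

If $r=0$ the firm faces the monopolist's problem, and Proposition 1 gives $s=d=0$.

### 5.2 Model Selection

Put $V=\delta\beta-r\alpha$ and $\xi=\varepsilon^1-(1+r)\varepsilon^0$. Condition (2) becomes $V+\xi>t$, where $t=\operatorname{sgn}(r)(1+r/2)\lambda$. Favoring segment 1 instead of segment 0 adds $mw^1V$ to profit. The firm therefore chooses a threshold $t$, zero or of the same sign as $r$, to maximize

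$$U(t,r)=\mathrm E\big[V\,\mathbf 1\{V+\xi>t\}\big].$$

Let $F_r(t)$ be the distribution function of $\xi$ and $f_r(t)$ its density. Both are smooth in $(t,r)$ with bounded derivatives, and $f_r\le\|g\|_\infty$. Because $\beta$ has mean zero and is independent of $\alpha$, we have $\mathrm E[\beta F_r(t+r\alpha)]=0$. It follows that

$$U(t,r)=\delta^2\,\mathrm E\Big[\beta^2\!\int_0^1\!f_r(t+r\alpha-\zeta\delta\beta)\,d\zeta\Big]-r\,\mathrm E\big[\alpha\big(1-F_r(t+r\alpha-\delta\beta)\big)\big]. \tag{4}$$

The first term is the return to the data and the second is the cost of crowding. To compare them, set

$$\eta=\delta^2\tau^2/\mu,\qquad c=r/\eta .$$

Define also

$$\psi=-f'/f,\qquad\Psi(s)=\psi\Big(F^{-1}\Big(\frac{1+s}2\Big)\Big),\quad -1<s<1 .$$

The function $\Psi$ is smooth and odd, with $\Psi'=\psi'/(2f)>0$. Both $\Psi$ and $\Psi'$ tend to infinity as $s\to1$, because $f$ vanishes at $2\bar\varepsilon$ and $\psi'$ is bounded below by a positive constant. In particular, $\kappa_0=\min\Psi'$ is positive.

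**Lemma 2.** *(a) There are constants $K_1,K_2$, independent of $\delta$ and $r$, such that every best response to $r\ne0$ satisfies*

$$\operatorname{sgn}(r)\,s\ge1-K_1/|c|,\qquad 0\le|s|-d\le K_2\delta .$$

*If $|r|\underline\alpha\ge\delta\overline\beta$, the firm uses the empty model and $s=\operatorname{sgn}(r)$.*

*(b) Fix $C<\infty$. For small $\delta$ and $|c|\le C$, the optimal penalty is unique. The resulting tilt $S_\delta(c)$ converges to $\Psi^{-1}(c)$ in $C^1[-C,C]$ as $\delta\to0$.*

*Proof.* (a) The first term of (4) is at most $\delta^2\tau^2\|g\|_\infty$. If $r>0$, the empty model gives $U=0$, so optimality requires $r\underline\alpha\,p\le\delta^2\tau^2\|g\|_\infty$. If $r<0$, it gives $U=|r|\mu$, so optimality requires $|r|\underline\alpha(1-p)\le\delta^2\tau^2\|g\|_\infty$. This proves the first inequality with $K_1=2\mu\|g\|_\infty/\underline\alpha$.

If $|r|\underline\alpha\ge\delta\overline\beta$, then $V$ almost surely has the sign of $-r$. The empty model is then optimal, and $|s|=d=1$. Otherwise the last term in (2) is $O(\delta)$. Since the density of $z$ is at most $\|g\|_\infty$, inequality (3) is then tight up to $O(\delta)$.

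(b) By (4), the function $U(t,\eta c)/(\delta^2\tau^2)$ converges to

$$W(t,c)=f(t)-c\,(1-F(t)),$$

uniformly on $\mathbb R\times[-C,C]$ and together with its first two derivatives. Inside the support of $f$ we have $\partial_tW=f(t)(c-\psi(t))$, and outside it $\partial_tW=0$. So $W(\cdot,c)$ has the unique global maximizer $\psi^{-1}(c)$, at which $\partial_t^2W=-f\psi'<0$.

For small $\delta$, every maximizer of $U(\cdot,\eta c)$ over $\mathbb R$ therefore lies in a small interval around $\psi^{-1}(c)$, on which $U$ is strictly concave. The maximizer $t_\delta(c)$ is thus unique. By the implicit function theorem, $t_\delta\to\psi^{-1}$ in $C^1[-C,C]$.

In particular $t_\delta$ is increasing. Also $t_\delta(0)=0$, because $U(\cdot,0)$ is even. So $t_\delta(c)$ has the sign of $c$ and is feasible. Finally,

$$S_\delta(c)=2\,\mathrm E\big[F_r(t_\delta(c)+r\alpha-\delta\beta)\big]-1\ \longrightarrow\ 2F(\psi^{-1}(c))-1=\Psi^{-1}(c)$$

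in $C^1[-C,C]$. ∎

We write $\Psi_\delta$ for the inverse of $S_\delta$. It converges to $\Psi$ in $C^1$ on compact subsets of $(-1,1)$.

### 5.3 Main Result

The relevant index of market concentration is

$$\kappa_\delta=\frac\gamma{n\eta}=\frac{\gamma\mu}{\tau^2}\cdot\frac1{n\delta^2}.$$

For $\kappa\ge0$, with the convention $\sup\emptyset=0$, define

$$\overline D(\kappa)=D+\sup\Big\{\frac{2u(v-D)}{u+v}:\ 0<u<1,\ D<v<1,\ \Psi(u)+\Psi(v)\le\kappa(u+v)\Big\},$$

$$\underline D(\kappa)=\max\big\{D,\ \min\{s\ge0:\Psi'(s)\ge\kappa\}\big\}.$$

Both functions are nondecreasing in $\kappa$, and so weakly decrease with the number of firms. Both equal $D$ for $\kappa<\kappa_0$ and tend to $1$ as $\kappa\to\infty$.

**Proposition 2.** *Under Assumptions 1 and 2, let $\delta\to0$ along a sequence, with $n=n(\delta)\ge2$ and $\kappa_\delta\to\kappa\in[0,\infty]$.*

*(i) Suppose $\kappa=\infty$. Along any sequence of stable equilibria, the second smallest of $d_1,\dots,d_n$ tends to $1$. For fixed $n$, stable equilibria exist for small $\delta$. For $n=2$ and small $\delta$, they are exactly the profiles in which both firms use the empty model and favor different segments.*

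*(ii) Suppose $\kappa<\infty$. Along any sequence of equilibria, pure or mixed,*

$$D\le\liminf\bar d\le\limsup\bar d\le\overline D(\kappa).$$

*If the equilibria are stable, then $\liminf\bar d\ge\underline D(\kappa)$.*

*(iii) Suppose $\kappa<\infty$. Some sequence of equilibria has $\bar d\to D$. If $\overline D$ is continuous at $\kappa$, as it is outside a countable set, some sequence has $\bar d\to\overline D(\kappa)$. The latter equilibria can be taken stable when $\overline D(\kappa)>D$.*

*(iv) Suppose $\kappa<\kappa_0$. For small $\delta$ the equilibrium is unique. It is symmetric and stable, and $d_j\to D$.*

The proof uses the symmetric equilibrium constructed in Proposition 3(iii) below, which relies only on the lemmas.

*Proof.* **(i)** Suppose that, along a subsequence, two firms $i$ and $j$ have drop probabilities bounded away from $1$. By Lemma 2(a), $c_i$ and $c_j$ are bounded, so $r_i,r_j\to0$. By Lemma 2(b),

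$$\frac{\partial s_j}{\partial s_i}=S_\delta'(c_j)\cdot\frac1\eta\frac{\partial r_j}{\partial s_i}, \tag{5}$$

where $S_\delta'(c_j)$ is bounded away from zero.

Pass to a further subsequence on which $n$ is constant or tends to infinity. If $n$ is constant, $\partial r_j/\partial s_i$ is bounded away from zero by Lemma 1(a). If $n\to\infty$, then $r_j\to0$ and Lemma 1(b) force the mean tilt to tend to $s^\circ$, so the last factor in (5) is $-\kappa_\delta(1+o(1))$. In both cases (5) tends to $-\infty$. The same holds with $i$ and $j$ exchanged, which contradicts stability.

Now fix $n$. Let $r^{(l)}$ be the value of $r$ when $l$ rivals have tilt $-1$ and the others have tilt $1$. By Lemma 1(a), $r^{(l)}$ is strictly increasing in $l$, and $r^{(0)}<0<r^{(n-1)}$. There are two cases.

- If $r^{(l-1)}<0<r^{(l)}$ for some $l$, give $l$ firms tilt $-1$ and the others tilt $1$.
- If $r^{(l)}=0$ for some $l$, give $l$ firms tilt $-1$, let one firm run OLS with tilt $0$, and give the others tilt $1$.

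In both cases, a firm with tilt $\pm1$ faces a nonzero $r$ of the same sign that does not depend on $\delta$. For small $\delta$, Lemma 2(a) shows that its tilt is optimal and its reaction function is locally constant. The OLS firm, if there is one, faces $r=0$, and its reaction function is differentiable by Lemma 2(b). The profile is therefore a stable equilibrium.

In a stable duopoly, one firm has $|s|\to1$. Its rival then faces an $r$ bounded away from zero, and for small $\delta$ uses the empty model. The first firm then does so too, with the opposite tilt.

**(ii)** Here $n\to\infty$. We first show that the mean tilt tends to $s^\circ$. If it tended to some $s<s^\circ$ along a subsequence, Lemma 1(b) would give $c_j\to\infty$ uniformly in $j$. By Lemma 2(a) all tilts would then tend to $1>s^\circ$, a contradiction. A limit above $s^\circ$ is excluded in the same way.

The tilts faced by firms $j$ and $i$ differ in a single entry: $j$ faces $s_i$ where $i$ faces $s_j$. The mean value theorem and Lemma 1(b) therefore give

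$$c_j-c_i=(\kappa+o(1))(s_j-s_i), \tag{6}$$

uniformly in $i$ and $j$. So the $c_j$ differ by bounded amounts. If one of them diverged, all would, and the mean tilt would tend to $\pm1$. Hence they are uniformly bounded. By Lemma 2(b) the equilibrium is eventually pure, the tilts stay in a compact subset of $(-1,1)$, and $c_j=\Psi_\delta(s_j)$. Writing

$$H(s)=\Psi(s)-\kappa s,$$

equation (6) shows that $H(s_j)-H(s_i)\to0$ uniformly.

By Lemma 2(a), $\bar d=n^{-1}\sum_j|s_j|+o(1)$. This is at least $|s^\circ|+o(1)$, which proves the lower bound $D$.

From here on we write the argument for $s^\circ=D$. Since $\Psi$ is odd, the case $s^\circ=-D$ only reverses the signs of the tilts. Pass to a subsequence on which the smallest tilt tends to $-u$ and the largest to $v$. Then $-u\le D\le v$ and $H(-u)=H(v)$. If $u\le0$, then $\bar d\to D$. If $u>0$, convexity gives

$$|s|\le\frac{2uv+(v-u)s}{u+v}\qquad\text{for }s\in[-u,v].$$

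Averaging over firms yields

$$\limsup\bar d\le\frac{2uv+(v-u)D}{u+v}=D+\frac{2u(v-D)}{u+v}.$$

The equality $H(-u)=H(v)$ says that $\Psi(u)+\Psi(v)=\kappa(u+v)$. So the right side is at most $\overline D(\kappa)$.

Finally, (5) now reads

$$\frac{\partial s_j}{\partial s_i}=-\frac\kappa{\Psi'(s_j)}+o(1). \tag{7}$$

Take any $s'\ge0$ below $\min\{s\ge0:\Psi'(s)\ge\kappa\}$. The maximum of $\Psi'$ on $[-s',s']$ is less than $\kappa$. By (7), a stable equilibrium eventually has at most one tilt in that interval. Since $n\to\infty$, we get $\liminf\bar d\ge s'$. This proves the bound $\underline D(\kappa)$.

**(iii)** The symmetric equilibria of Proposition 3(iii) attain $D$. For the upper bound, take any $u_0\in(0,1)$ and $v_0\in(D,1)$ with

$$\Psi(u_0)+\Psi(v_0)<\kappa(u_0+v_0). \tag{8}$$

This says that $H(v_0)<H(-u_0)$. By Sard's theorem, $H$ has a regular value $h$ strictly between these two numbers. Let $-u$ and $v$ be the smallest and largest solutions of $H=h$. Since $H\to\pm\infty$ at $\pm1$,

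$$u>u_0,\qquad v>v_0,\qquad H'(-u)>0,\qquad H'(v)>0 .$$

Put $\omega=(v-D)/(u+v)\in(0,1)$. Give $\lfloor\omega n\rfloor$ firms a tilt $a$ near $-u$, and the others a tilt $b$ near $v$. Let $r_a$ and $r_b$ be the values of $r$ faced by the two groups. By Lemma 2(b), the profile is an equilibrium whenever $(a,b)$ is a zero of the continuous map

$$\Phi_\delta(a,b)=\Big(r_b-\eta\Psi_\delta(b),\ \ \Psi_\delta(b)-\Psi_\delta(a)-\frac{r_b-r_a}\eta\Big).$$

Write $M=\omega a+(1-\omega)b$. By Lemma 1(b) and the mean value theorem, $\Phi_\delta$ converges uniformly near $(-u,v)$ to

$$\Phi(a,b)=\Big(R(M),\ \ \Psi(b)-\Psi(a)+\frac\kappa\gamma R'(M)(b-a)\Big).$$

At $(-u,v)$ we have $M=D$ and $R'(M)=-\gamma$, so $\Phi=(0,H(v)-H(-u))=(0,0)$. The first row of the Jacobian there is $-\gamma(\omega,1-\omega)$. The second row is $(-H'(-u),H'(v))$ plus a multiple of the first. The determinant is thus

$$-\gamma\big[\omega H'(v)+(1-\omega)H'(-u)\big]\ne0 .$$

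So $\Phi$ has nonzero Brouwer degree on every small ball around $(-u,v)$. By uniform convergence, $\Phi_\delta$ has zeros tending to $(-u,v)$.

These equilibria are eventually stable by (7), because $\Psi'>\kappa$ at both $-u$ and $v$. They satisfy

$$\bar d\to\omega u+(1-\omega)v=D+\frac{2u(v-D)}{u+v}\ \ge\ D+\frac{2u_0(v_0-D)}{u_0+v_0},$$

since the fraction is increasing in both $u$ and $v$.

Every pair that is feasible in the definition of $\overline D(\kappa')$, for some $\kappa'<\kappa$, satisfies (8). If $\overline D$ is continuous at $\kappa$ and exceeds $D$ there, a diagonal argument therefore gives stable equilibria with $\liminf\bar d\ge\overline D(\kappa)$. Part (ii) gives convergence. If $\overline D(\kappa)=D$, the symmetric equilibria suffice.

**(iv)** By (6), $\Psi_\delta(s_j)-\Psi_\delta(s_i)=(\kappa+o(1))(s_j-s_i)$. On a compact interval containing all the tilts, $\Psi_\delta'\ge\kappa_0-o(1)$. Since $\kappa<\kappa_0$, all tilts are equal for small $\delta$. All firms then face the same $r$ and choose the same penalty. Proposition 3(iii) gives existence, uniqueness and the limit, and (7) gives stability. ∎

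The proposition implies a comparison that holds the quality of the data fixed.

**Corollary 1.** *For every $\nu>0$ there are constants $0<N_1<N_2$ such that, for all sufficiently small $\delta$:*

- *if $2\le n\le N_1/\delta^2$, every stable equilibrium has $d_j>1-\nu$ for at least $n-1$ firms;*
- *if $n\ge N_2/\delta^2$, the equilibrium is unique and stable, and $|d_j-D|<\nu$ for every firm.*

*Proof.* If no $N_1$ worked, there would be counterexamples with $\delta\to0$ and $n\delta^2\to0$, contrary to part (i). Take any $N_2>\max\{N_1,\gamma\mu/(\tau^2\kappa_0)\}$. Counterexamples to the second claim with $\delta\to0$ would have a subsequence on which $\kappa_\delta\to\kappa<\kappa_0$, contrary to part (iv). ∎

The proof also locates a sharp threshold. Let

$$\kappa^*=\inf_{0<u<1,\ D<v<1}\frac{\Psi(u)+\Psi(v)}{u+v},\qquad n^*=\frac{\gamma\mu}{\kappa^*\tau^2\delta^2}.$$

If $n/n^*$ tends to a limit above one, then $\overline D(\kappa)=D$ and every sequence of equilibria has $\bar d\to D$. If the limit lies in $(0,1)$, then (8) has a solution, and some stable equilibria have $\bar d$ converging to a limit above $D$.

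The intuition is as follows. With noisy data, a firm's drop probability is essentially the absolute value of its tilt. Among many firms, competition fixes the *average* tilt at $s^\circ$, since a lasting difference in crowding would outweigh anything the data could reveal. This accounts for the amount $D$ of simplicity. Anything beyond $D$ comes from firms tilting in opposite directions. By (6), such differences sustain themselves only because each firm leaves itself out when it assesses crowding, and entry dilutes that effect.

The value of flexibility is not monotone in $n$ either. Access to the predictor is worth a positive amount to a monopolist and, for small $\delta$, nothing to a stable duopolist. In part (iv) it is again worth a positive amount to every firm, because Lemma 2(b) shows that the empty model is not optimal.

### 5.4 Symmetric Equilibrium

The constant $D$ also limits simplicity when the data are not very noisy.

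**Proposition 3.** *Under Assumptions 1 and 2:*

*(i) For every $\delta$ and every $n\ge2$, each symmetric equilibrium has $d\le D$. The inequality is strict if $D>0$.*

*(ii) For fixed $\delta$ and $n\to\infty$, every sequence of equilibria, symmetric or not, has $\limsup\bar d\le D$.*

*(iii) For all sufficiently small $\delta$ and every $n\ge2$, there is exactly one symmetric equilibrium, and it is pure. As $\delta\to0$, uniformly in $n$,*

$$d\to D,\qquad\lambda\to F^{-1}\Big(\frac{1+D}2\Big).$$

*Proof.* (i) By Lemma 1(a), $r$ has the sign of $s^\circ-s$, where $s$ is the common tilt. If $r>0$, then (3) gives $d\le s<s^\circ$. If $r<0$, it gives $d\le-s<-s^\circ$. If $r=0$, then $d=0$.

(ii) Pass to a subsequence on which the mean tilt tends to $s$. If $s<s^\circ$, all $r_j$ are eventually positive, and (3) gives $\limsup\bar d\le s<D$. If $s>s^\circ$, it likewise gives $\limsup\bar d\le-s<D$.

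If $s=s^\circ$, then $r_j\to0$ uniformly. The firm's objective is jointly continuous in $(\lambda,r)$, including at $r=0$, because $U(\cdot,0)$ is even. So any limit of optimal penalties is optimal for a monopolist. The drop probability is continuous in $\lambda$, and Proposition 1 gives $\bar d\to0$.

(iii) If $r\ne0$, the proof of (i) shows that $\operatorname{sgn}(r)s<D$. Lemma 2(a) then gives $|c|\le K_1/(1-D)$. Fix $C$ larger than both this bound and $|\Psi(s^\circ)|$. Let $r_n(s)$ be the value of $r$ when all rivals have tilt $s$. By Lemma 2(b), for small $\delta$ the symmetric equilibria are pure and correspond to the zeros on $[-C,C]$ of

$$c\mapsto r_n(S_\delta(c))-\eta c .$$

This function is strictly decreasing. Fix a small $\nu>0$. For small $\delta$, its first term is positive at $c=\Psi(s^\circ)-\nu$ and negative at $c=\Psi(s^\circ)+\nu$. By both parts of Lemma 1, these two values are bounded away from zero uniformly in $n$. Since $\eta\to0$, there is exactly one zero, and it tends to $\Psi(s^\circ)$ uniformly in $n$.

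Hence $s\to s^\circ$, and Lemma 2(a) gives $d\to D$. Finally, $d=\Pr(|z|\le\lambda)=2F(\lambda)-1+O(\delta)$, which gives the limit of $\lambda$. ∎

Proposition 3 quantifies the symmetric result of Iyer and Ke. Their excluded cases, $\theta=1/2$ and $\phi=1/2$, are exactly the zeros of $D$. Near those cases the symmetric drop probability is small, however noisy the data are. By part (iii), the bound $D$ cannot be lowered.

Restricting attention to symmetric equilibria does not make later entrants matter: in the high-noise limit, the second firm already produces the whole effect. Moreover, since $D<1$, Proposition 2(i) shows that for fixed $n$ this equilibrium is unstable once the data are sufficiently noisy.

## 6 Summary and Discussion

With noisy data, moving from monopoly to a stable duopoly takes the probability of dropping the predictor from zero to one. Enough further entry brings it down to $D$. The transition occurs when the number of firms is of order $\delta^{-2}$, so better data reduce the number of firms it requires. A negative relation between competition and algorithmic complexity at the monopoly margin is thus consistent with a positive relation among oligopolies.

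The analysis has limits. Proposition 2 is asymptotic and uses Assumption 1. It bounds the set of equilibria, and does not say that every selection from that set is monotone in $n$. We do not claim that $\underline D$ is sharp. Our stability condition considers two firms at a time. We have also kept the single predictor, independent valuations and private penalties of the original model.

### Fixed Industry Reach

In our model each entrant adds advertising capacity, so one may wonder whether the result is due to market saturation. Suppose instead that a fixed total reach $\Theta$ is divided equally, so that $\theta=\Theta/n$. For large $n$ we have $s^\circ=1-2\phi$. If the mean tilt tends to $s$, the product in (1) converges uniformly in $\zeta$ to $e^{-\zeta Q^x(s)}$, with or without any one factor, where

$$Q^1(s)=\frac{\Theta(1-s)}{2\phi},\qquad Q^0(s)=\frac{\Theta(1+s)}{2(1-\phi)} .$$

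Lemma 1(b) therefore holds with $R(s)=w(Q^0(s))/w(Q^1(s))-1$, where $w(Q)=(1-e^{-Q})/Q$. Lemma 2 does not involve $\theta$. The proofs of parts (ii)–(iv) of Proposition 2 then apply unchanged, with

$$D=|1-2\phi|,\qquad\gamma=\frac1{2\phi(1-\phi)}\Big(1-\frac\Theta{e^\Theta-1}\Big).$$

Dividing the same capacity among more firms thus produces the same return to complex algorithms.

## References

Rabah Amir, Filomena Garcia, and Malgorzata Knauff. Symmetry-breaking in two-player games via strategic substitutes and diagonal nonconcavity: A synthesis. *Journal of Economic Theory*, 145(5):1968–1986, 2010.

Yann Bramoullé, Rachel Kranton, and Martin D'Amours. Strategic interaction and networks. *American Economic Review*, 104(3):898–930, 2014.

William A. Brock and Steven N. Durlauf. Discrete choice with social interactions. *Review of Economic Studies*, 68(2):235–260, 2001.

Krishna Dasaratha, Juan Ortner, and Chengyang Zhu. Markets for models. *arXiv:2503.02946*, 2025.

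John Duffy and Ed Hopkins. Learning, information, and sorting in market entry games: Theory and evidence. *Games and Economic Behavior*, 51(1):31–62, 2005.

Kfir Eliaz and Ran Spiegler. The model selection curse. *American Economic Review: Insights*, 1(2):127–140, 2019.

Yiding Feng, Ronen Gradwohl, Jason Hartline, Aleck Johnsen, and Denis Nekipelov. Bias-variance games. *ACM Conference on Economics and Computation*, 2022. arXiv:1909.03618.

Andreas Hefti. Equilibria in symmetric games: Theory and applications. *Theoretical Economics*, 12(3):979–1002, 2017.

Ganesh Iyer and T. Tony Ke. Competitive model selection in algorithmic targeting. *Marketing Science*, 43(6):1226–1241, 2024. Working paper version of February 2023, doi:10.26085/C32C7B.

Adrien Saumard and Jon A. Wellner. Log-concavity and strong log-concavity: A review. *Statistics Surveys*, 8:45–114, 2014.

Ran Spiegler and Stephan Waizmann. Cross-validation equilibrium. *arXiv:2606.12571*, 2026.
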